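# Minimax rates for many life distributions with ordered mean residual life functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ independent, uncensored lifetimes come from $k$ populations whose mean residual life functions increase with the population index. Regression on a continuous covariate corresponds to $k=n$. We study the $k$-sample form of the projection estimator that Hu, Kochar, Mukerjee and Samaniego analysed for $k=2$. It maximizes a likelihood-type criterion, and it recovers the entire life distributions, although their survival functions may cross. If moments of some order $p>3$ are bounded, the average integrated squared error of the square roots of the estimated survival functions has expectation $O(n^{-2/3})$. The bound is uniform in $k$ and needs no smoothness or tuning. It is the minimax rate for $k\ge n^{1/3}$ samples of equal size. For $1<p\le3$, the estimator attains the lower bound $n^{-(1-1/p)}$ within a logarithmic factor. Under the weaker increasing convex order, with $k=n$ and lifetimes in $[0,1]$, the minimax integrated squared error for the survival functions has order between $n^{-2/3}\log^{1/3}n$ and $n^{-2/3}\log^{5/3}n$.

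*MSC:* primary 62G05; 62N05; 62C20

*Keywords:* Mean residual life; Order restricted inference; Distributional regression; Minimax risk

## 1. Introduction

Let $X>0$ be a lifetime with survival function (s.f.) $S$ and a finite mean. Its mean residual life function (MRLF) is

$$M(x)=E[X-x\mid X>x]=\frac{\pi(x)}{S(x)},\qquad \pi(x)=\int_x^\infty S(u)\,du, \tag{1.1}$$

with $M=0$ where $S=0$. We allow negative ages, for which $M(x)=\pi(x)=M(0)-x$. Wherever $M$ is positive, the distribution is recovered from

$$\pi(x)=M(0)\exp\Big\{-\int_0^x\frac{du}{M(u)}\Big\},\qquad S(x)=\frac{\pi(x)}{M(x)}. \tag{1.2}$$

Suppose that patients are ranked by dose or by a prognostic score, and that a higher rank raises the remaining life expectancy at every age:

$$M_1\le M_2\le\dots\le M_k. \tag{1.3}$$

This restriction does not imply stochastic ordering (SO), since a treatment may increase early mortality and still satisfy it. For example, the uniform distributions on $(1-z,1+z)$, $0<z\le1$, have MRLFs that increase with $z$, and any two of their s.f.s cross.

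Ebrahimi (1993) and Hu et al. (2002) estimated two ordered MRLFs by pooling the empirical estimators of Yang (1978) wherever they violate the order. Hu et al. chose their estimator by analogy with the projection estimators for SO (Rojo and Ma, 1996) and developed its asymptotic theory. It beat the empiricals throughout their simulations, a finding they left unexplained. Their work raises two questions. Is there a principle behind the estimator? Does it gain as much from the restriction as any estimator could? With two samples of comparable size and finite variances, the restriction can change only constants, so we let $k$ be arbitrary.

Much is known under SO. El Barmi and Mukerjee (2005) treated $k$ samples. Mösching and Dümbgen (2020) and Henzi et al. (2021) developed the regression version, and Bladt et al. (2026) allowed censoring. Madrid Padilla et al. (2025) obtained the rate $n^{-2/3}$ for the integrated squared error without smoothness. These results rest on the monotonicity of $S_i(x)$ in $i$. The closest work that applies under (1.3) is Henzi (2023), on the weaker increasing convex order. He proves uniform rates under smoothness conditions, and for a continuous covariate his rates for the s.f.s are polynomially slower than $n^{-1/3}$. We know of no earlier minimax theory under (1.3); see Hall and Wellner (2017) for a survey of MRLF estimation.

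In this paper we answer the first question exactly and the second at the level of rates. The main difficulty is that (1.2) divides by $M$, so relative errors matter. These depend on the coefficient of variation of the residual life, which can be arbitrarily large even for lifetimes in $(0,1]$. We show that the order itself prevents this coefficient from being large at many ages (Lemma 3.3).

Section 2 defines the estimators and identifies the criterion they maximize. Section 3 bounds their risk under moment conditions, and Section 4 gives lower bounds. Section 5 treats the increasing convex order. Section 6 contains concluding remarks.

## 2. The estimators

We observe independent lifetimes $X_{ij}>0$ with s.f. $S_i$, for $1\le j\le n_i$ and $1\le i\le k$. Put $n=\sum n_i$. Samples of size one are allowed, and the distributions may have atoms.

### 2.1. The $k$-sample projection

Let $\hat S_i$ and $\hat M_i$ be the empirical s.f. and MRLF of sample $i$. Let $\hat M_{ab}$ be the empirical MRLF of the pooled samples $a,\dots,b$, equal to zero when they have no survivors. Define

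$$M_i^*(x)=\max_{a\le i}\ \min_{b\ge i}\ \hat M_{ab}(x). \tag{2.1}$$

For $k=2$ these are the estimators (2.5) and (2.6) of Hu et al. (2002). Among the samples with survivors at $x$, (2.1) is the isotonic regression of $\hat M_i(x)$ with weights $n_i\hat S_i(x)$.

Clearly $M_1^*\le\dots\le M_k^*$. Up to its right endpoint, each $x+\hat M_{ab}(x)$ is a nondecreasing, right-continuous step function that exceeds $x$ and ends at the value of that endpoint. Afterwards it equals $x$. Finite maxima and minima preserve this form. Hence $M_i^*$ is the MRLF of a distribution with finite support (Hall and Wellner, 1981). We write $S_i^*$ for its s.f., given by (1.2).

### 2.2. A likelihood-type criterion

For s.f.s $T_1,\dots,T_k$ of positive lifetimes with finite means, put

$$\ell(T)=\sum_{i,j}\Big\{\int_0^{X_{ij}}\log T_i(x)\,dx-\int_0^\infty T_i(x)\,dx\Big\}.$$

The divergence associated with this criterion is $\int\{S\log(S/T)-S+T\}$, the cumulative residual Kullback–Leibler information (Baratpour and Habibi Rad, 2012).

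**Theorem 2.1.** *The family $(S_1^*,\dots,S_k^*)$ maximizes $\ell$ among all families with ordered MRLFs.*

**Proof.** Let $U_i$ be the MRLF of $T_i$. First suppose that $T_i$ is bounded away from zero below the largest observation of sample $i$, as $S_i^*$ is. By (1.2) and Fubini's theorem,

$$\ell(T)=-\sum_i n_i\{U_i(0)-\hat M_i(0)\log U_i(0)\}-\int_0^\infty\sum_{i:\hat S_i>0} n_i\hat S_i\Big(\log U_i+\frac{\hat M_i}{U_i}\Big)dx.$$

For positive data $g_i$, the weighted isotonic regression minimizes both $\sum w_i(u_i-g_i\log u_i)$ and $\sum w_i(\log u_i+g_i/u_i)$ over nondecreasing positive $u$ (Robertson et al., 1988, Section 1.5). Thus (2.1) simultaneously minimizes the first sum and, at every $x$, the integrand.

For any other $T$ with $\ell(T)>-\infty$, move all observations a small distance $\varepsilon$ to the left. This cannot decrease $\ell(T)$, it puts $T$ in the first case, and it merely translates the $S_i^*$. Let $\varepsilon\to0$. □

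We can also write $\ell(T)=\sum n_i\int(\hat S_i\log T_i-T_i)$. Under SO this is maximized by the pointwise isotonic regression of the $\hat S_i$. Thus the projection estimators for both orders come from one criterion.

## 3. Risk bounds

We measure error by the Hellinger-type distance associated with $\ell$:

$$H^2(T,S)=\int_0^\infty(\sqrt T-\sqrt S)^2dx,\qquad R(T)=\frac1n\sum_i n_i\,EH^2(T_i,S_i).$$

For $1<p\le\infty$, let $\mathcal M_p$ be the class of families satisfying (1.3) with $\|X_{i1}\|_p\le1$ for all $i$. Other moment bounds follow by a change of scale. Constants $C$ depend only on $p$ and may change from line to line.

**Theorem 3.1.** *For every family in $\mathcal M_p$, every $k$, and all sample sizes with $n\ge2$:*

(i) *If $3<p\le\infty$, then $R(S^*)\le Cn^{-2/3}$.*

(ii) *If $1<p\le3$, then $R(S^*)\le Cn^{-(1-1/p)}\log^3n$.*

(iii) *If $p=\infty$ and only $r$ of the populations are distinct, then $R(S^*)\le Crn^{-1}\log^4n$.*

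*The same bounds hold for $n^{-1}\sum n_iE\int_0^\infty S_i\rho_i^2\,dx$, where $\rho_i=\min\{1,|M_i^*/M_i-1|\}$.*

The estimator uses no knowledge of $p$, $r$ or the scale. Since $\int(T-S)^2\le4H^2(T,S)$, the theorem also bounds the integrated squared error.

Put $q=\min(p,2)$ and $\beta=2(q-1)/(q+1)$, so that $\beta=2/3$ when $p\ge2$. By (1.2) and (1.3), for $i\le j$ and $x\le y$,

$$\pi_i(x)\le\pi_j(x),\qquad \pi_i(y)\pi_j(x)\le\pi_j(y)\pi_i(x). \tag{3.1}$$

Where $\pi_i(x)>0$, define a lower and an upper scale for the residual life by

$$m_i(x)=\sup_{y<x}\frac{(x-y)\pi_i(x)}{\pi_i(y)},$$

$$D_i(x)^{q-1}=\frac{E(X_{i1}-x)_+^q}{\pi_i(x)}=q(q-1)\int_x^\infty(y-x)^{q-2}\frac{\pi_i(y)}{\pi_i(x)}\,dy.$$

Both are nondecreasing in $i$ by (3.1). Moreover,

$$\pi_i\le m_i\le M_i\le D_i. \tag{3.2}$$

These inequalities follow, in turn, from letting $y\to-\infty$, from $\pi_i(y)\ge(x-y)S_i(x)$, and from Jensen's inequality.

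### 3.1. From MRLFs to survival functions

We suppress the index $i$ in this subsection. The identity used below is analogous to the Hellinger process formula (Jacod and Shiryaev, 2003).

**Lemma 3.2.** *For $0<c\le1$,*

$$\begin{aligned}H^2(S^*,S)\le{}&5\big(\sqrt{M^*(-1)}-\sqrt{M(-1)}\big)^2+5c\\&+10\int_{\{x\ge-1:\ \pi(x)>c\}}\pi\Big(\frac1{\sqrt{M^*}}-\frac1{\sqrt M}\Big)^2I[M^*\ge m/16]\,dx.\end{aligned}$$

**Proof.** Let $\pi^*(x)=\int_x^\infty S^*$ and $g=(\sqrt{\pi^*}-\sqrt\pi)^2$. Let $z$ be the first age in $[-1,\infty)$ at which $\pi\le c$ or $\pi^*/\pi\notin(1/4,4)$. Differentiating $g$ gives

$$\int_{-1}^z(\sqrt{S^*}-\sqrt S)^2+g(z)=g(-1)+\int_{-1}^z\sqrt{\pi\pi^*}\Big(\frac1{\sqrt{M^*}}-\frac1{\sqrt M}\Big)^2.$$

By the choice of $z$,

$$\int_z^\infty(\sqrt{S^*}-\sqrt S)^2\le\pi(z)+\pi^*(z)\le5g(z)+5c.$$

Now let $-1\le x<z$. Then $\sqrt{\pi(x)\pi^*(x)}\le2\pi(x)$. For every $y<x$ we also have $(x-y)S^*(x)\le\pi^*(y)\le4\pi(y)$. Since $\pi^*(x)>\pi(x)/4$, this gives $M^*(x)\ge m(x)/16$, and the lemma follows. □

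### 3.2. The order limits dispersion

For $x\ge-1$ we have $\pi_i(x)\le2$. For $l=0,1,\dots$, define

$$B_l(x)=\{i:2^{-l}<\pi_i(x)\le2^{1-l}\}.$$

If nonempty, this is an interval $[a(x),b(x)]$ of indices, and we put

$$\kappa_l(x)=D_{b(x)}(x)/m_{a(x)}(x).$$

Otherwise put $\kappa_l(x)=0$. When $q=2$, $D_i/M_i$ is one plus the squared coefficient of variation of the residual life.

Let $w_l=2^{(p+l)/(p-1)}$, with $w_l=2$ if $p=\infty$. For $i\in B_l(x)$,

$$1+x\le w_l,\qquad D_i(x)\le w_l. \tag{3.3}$$

This is immediate for $p=\infty$. For finite $p$, the first bound follows from $\pi_i(x)\le x^{1-p}$ for $x>0$. The second follows from Lyapunov's inequality for the size-biased residual life, which gives $D_i^{p-1}\le E(X_{i1}-x)_+^p/\pi_i\le2^{p+l}$.

**Lemma 3.3.** $\displaystyle\int_{-1}^\infty\kappa_l(x)\,dx\le C(l+1)w_l$.

**Proof.** Put $c=2^{-l}$. For $h$ an integer power of 2, let

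$$E_h=\{x\ge-1:B_l(x)\ne\emptyset,\ h\le m_{a(x)}(x)<2h\}.$$

By (3.2) and (3.3), at most $C(l+1)$ of these sets are nonempty.

Take $x,x'\in E_h$ with $x'-x\ge8h$. By the definition of $m$,

$$\pi_{a(x')}(x)\ge\frac{(x'-x)\pi_{a(x')}(x')}{2h}>4c\ge2\pi_{b(x)}(x).$$

Hence $a(x')>b(x)$. By (3.1), the factor 2 persists at all later ages:

$$\pi_{b(x')}(y)\ge2\pi_{b(x)}(y),\qquad y\ge x.$$

Define $\alpha(x)$ by

$$\alpha(x)^{q-1}=\frac1c\int_x^\infty(y-x)^{q-2}\pi_{b(x)}(y)\,dy.$$

It lies within constant factors of $D_{b(x)}(x)$. Since $q\le2$ and $\pi_{b(x)}\le2c$ on $[x,x']$,

$$\alpha(x')^{q-1}\ge2\alpha(x)^{q-1}-\frac{4(x'-x)^{q-1}}{q-1}.$$

Thus either $\alpha(x)\le C(x'-x)$ or $\alpha(x')\ge\frac32\alpha(x)$. In both cases

$$\tfrac12\alpha(x)\le\alpha(x')-\alpha(x)+C(x'-x).$$

Sum this over consecutive points of $E_h\cap(y+8h\mathbb Z)$. The right side telescopes, so by (3.3) the sum of $\alpha$ over these points is at most $Cw_l$. Integrating over $0\le y<8h$ gives $\int_{E_h}\alpha\le Chw_l$. Therefore $\int_{E_h}\kappa_l\le Cw_l$. Summing over $h$ completes the proof. □

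### 3.3. The error at a fixed age

Fix $x\ge-1$ and $l$ such that $B=B_l(x)$ is nonempty. Put

$$W=W_l(x)=\sum_{i\in B}n_iS_i(x),\qquad K=K_l(x)=\max_{l'\le l}\kappa_{l'}(x).$$

Then $K\ge1$, and $D_j\le KM_j$ at age $x$ for every $j\ge\min B$. The proof of part (a) below adapts the window argument of Zhang (2002).

**Lemma 3.4.** *With all functions evaluated at $x$:*

(a) $\sum_{i\in B}n_iS_iE\rho_i^2\le CW^{1-\beta}\{(l+1)K\}^\beta$.

(b) $\sum_{i\in B}n_iE\{(\pi_i/M_i^*)\,I[m_i/16\le M_i^*<M_i/4]\}\le C(l+1)K$.

(c) *At $x=-1$,* $\sum_in_iE(\sqrt{M_i^*}-\sqrt{M_i})^2\le Cn^{1-\beta}$.

*If $q=2$ and only $r$ populations are distinct, the bounds in* (a) *and* (c) *may be replaced by $CrK\log n$ and $Cr\log n$, respectively.*

**Proof.** We need one maximal inequality. Let $\xi_j$ be independent and centred, with $E|\xi_j|^q\le vs_j$, and put $\sigma_t=s_1+\dots+s_t$. Then

$$E\max_{t:\sigma_t\ge\sigma}\Big|\frac{\xi_1+\dots+\xi_t}{\sigma_t}\Big|^q\le Cv\sigma^{1-q}. \tag{3.4}$$

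To see this, use Doob's inequality and the bound $E|\sum\xi_j|^q\le2\sum E|\xi_j|^q$ (von Bahr and Esseen, 1965) on each range $2^h\sigma\le\sigma_t<2^{h+1}\sigma$, and sum over $h\ge0$.

(a) Let $N_{ab}$ count the survivors at $x$ in samples $a,\dots,b$, and put $W_{ab}=EN_{ab}$. For an observation $X$ in sample $j$, put $\xi=(X-x-M_j)I[X>x]$. This is centred, and

$$E|\xi|^q\le CS_jM_jD_j^{q-1}.$$

If $S_j=0$, then $\xi=0$ almost surely.

Let $0<\varepsilon\le1$ and $\tau=K\varepsilon^{-2/(q-1)}$. Call $i\in B$ *good* if there are $a\le i\le b$ in $B$ with

$$M_b\le e^\varepsilon M_a,\qquad W_{ai}\ge\tau,\qquad W_{ib}\ge\tau.$$

Fix such an $i$ and apply (3.4) to the centred survival indicators. Outside an event of probability at most $C\varepsilon^2$, we have $N_{ub}\ge W_{ub}/2$ for all $u\le i$ and $N_{at}\ge W_{at}/2$ for all $t\ge i$. Then (2.1) and (1.3) give

$$\frac{M_i^*}{M_b}\le1+\max_{u\le i}\frac2{W_{ub}}\Big|\sum_{u}^{b}\frac{\xi}{M_b}\Big|,\qquad \frac{M_i^*}{M_a}\ge1-\max_{t\ge i}\frac2{W_{at}}\Big|\sum_a^t\frac{\xi}{M_j}\Big|. \tag{3.5}$$

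The sums run over the observations in the indicated samples, and $j$ denotes the sample containing the observation. The second inequality uses $(X-x)_+/M_a\ge(X-x)_+/M_j$.

Every summand in (3.5) has $q$th absolute moment at most $CS_jK^{q-1}$. By (3.4), outside the exceptional event,

$$|M_i^*/M_i-1|\le C\varepsilon+Z,\qquad\text{where } Z\ge0 \text{ and } EZ^q\le C\varepsilon^2.$$

Since $\min(1,Z^2)\le Z^q$, every good $i$ has $E\rho_i^2\le C\varepsilon^2$.

By (3.2) and (3.3), $B$ can be split into $J\le C(l+1)/\varepsilon$ intervals on each of which $\log M_i$ varies by at most $\varepsilon$. Give index $i$ the weight $n_iS_i$. In each interval, the indices that are not good have total weight at most $2\tau$. Consequently,

$$\sum_{i\in B}n_iS_iE\rho_i^2\le C\int_0^1\varepsilon\min\{W,\ (l+1)K\varepsilon^{-2/\beta}\}\,d\varepsilon,$$

which gives (a). With $r$ distinct populations we may take $J\le r$. For $q=2$, the integral becomes at most $C\int_0^1\varepsilon\min(n,rK\varepsilon^{-2})\,d\varepsilon\le CrK\log n$.

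(c) At $x=-1$, all indices lie in $B_0$, with $1\le M_i\le2$ and $K\le C$. Everyone survives, so there is no exceptional event. Use

$$(\sqrt{1+\delta}-1)^2\le\min(|\delta|,\delta^2),\qquad \min(Z,Z^2)\le Z^q.$$

These give $E(\sqrt{M_i^*}-\sqrt{M_i})^2\le C\varepsilon^2$ for good $i$. For every $i$ the expectation is at most $C$, by (3.4) and (3.5) with $a=b=i$. The counting argument in (a) now applies.

(b) Put $c=2^{-l}$. Splitting according to $\theta/2\le M_i^*<\theta$, where $\theta$ is a power of 2, bounds the sum by

$$\sum_\theta\frac{4c}{\theta}\sum_{i\in B:\,M_i\ge2\theta}n_iP(M_i^*<\theta). \tag{3.6}$$

Only values with $m_{\min B}/16<\theta\le w_l$ are needed, and there are at most $C(l+1)$ of them.

Fix one. Put $\gamma=4^{-1/(q-1)}$ and $\lambda=\gamma/(16K\theta)$, and let $a$ be the first index in $B$ with $M_a\ge2\theta$. For an observation $X$ in sample $j\ge a$, put $Y=(\theta+x-X)I[X>x]$. From $e^{-y}\le1-y+y^q$, $y\ge0$, we obtain

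$$E[e^{-\eta(X-x)}\mid X>x]\le e^{-3\eta M_j/4}\qquad\text{if }0\le\eta D_j\le\gamma. \tag{3.7}$$

If $j\in B$, then $D_j\le16K\theta$, so we may take $\eta=\lambda$. As $\theta\le M_j/2$ and $\lambda M_j\le1$,

$$Ee^{\lambda Y}\le1-S_j+S_je^{-\lambda M_j/4}\le1-\lambda\pi_j/8\le e^{-\lambda c/8}.$$

If $j>\max B$, take $\eta=2\theta\lambda/M_j\le\lambda$. Then $\eta D_j\le\gamma$, and (3.7) gives $Ee^{\lambda Y}\le1$.

If $M_i^*<\theta$, then by (2.1) the sum of the $Y$ over samples $a,\dots,t$ is nonnegative for some $t\ge i$. The maximal inequality for nonnegative supermartingales gives

$$P(M_i^*<\theta)\le\exp\{-\lambda c(n_a+\dots+n_i)/8\}.$$

The inner sum in (3.6) is therefore at most $8/(\lambda c)$, and each $\theta$ contributes at most $CK$. □

### 3.4. Proof of Theorem 3.1

Apply Lemma 3.2 with $c=2^{-L}$. Its integrand is at most $CS_i\rho_i^2$ when $M_i^*\ge M_i/4$, and at most $\pi_i/M_i^*$ otherwise. Lemma 3.4 therefore bounds its contribution from each $B_l(x)$, $0\le l\le L$.

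Since $S_i\,dx=-d\pi_i$, and by Lemma 3.3,

$$\int_{-1}^\infty W_l\,dx\le n2^{-l},\qquad\int_{-1}^\infty K_l\,dx\le C(l+1)^2w_l.$$

Hölder's inequality now gives

$$nR(S^*)\le C\Big[n^{1-\beta}+n2^{-L}+\sum_{l=0}^L(l+1)^{3\beta}(n2^{-l})^{1-\beta}w_l^\beta+\sum_{l=0}^L(l+1)^3w_l\Big].$$

For (i), take $2^L\asymp n^{2/3}$. Because $p>3$, the numbers $2^{-l/3}w_l^{2/3}$ decay geometrically, so the first sum is $O(n^{1/3})$. The second is $O(w_L\log^4n)=O(n^{1/3})$.

For (ii), take $2^L\asymp n^{1-1/p}$, so that $n2^{-L}\asymp w_L\asymp n^{1/p}$. Here $\beta\ge1-1/p$, so $2^{-l(1-\beta)}w_l^\beta$ is nondecreasing in $l$. Also $3\beta\le2$, and $w_l$ grows geometrically. Both sums are therefore $O(n^{1/p}\log^3n)$.

For (iii), take $2^L\asymp n$ and use the last statement of Lemma 3.4. Level $l$ then contributes at most $C\{r(l+1)^2\log n+(l+1)^3\}$.

Finally, the integral of $S_i\rho_i^2$ over $\{\pi_i\le2^{-L}\}$ is at most $2^{-L}$. Its remaining part was bounded above, which proves the last assertion. □

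## 4. Lower bounds

We use the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2). Suppose that the targets are $g_0+\sum\pm g_j$, with orthogonal $g_j$ in a Hilbert space. If changing any one sign changes the law of the data by Kullback–Leibler divergence at most $1/2$, then the minimax squared error is at least $\frac14\sum\|g_j\|^2$.

**Theorem 4.1.** *There is an absolute $c_0>0$ such that every estimator $T$ of the s.f.s satisfies the following.*

(i) *If $n_1=\dots=n_k$, then $\sup_{\mathcal M_p}R(T)\ge c_0\min(k/n,n^{-2/3})$ for every $p$.*

(ii) *For all sample sizes and $1<p<\infty$, $\sup_{\mathcal M_p}R(T)\ge c_0n^{-(1-1/p)}$.*

**Proof.** (i) Distributions on $\{1/2,1\}$ with positive, nondecreasing masses $t_i$ at 1 satisfy (1.3). Put $J=\min(k,\lfloor n^{1/3}\rfloor)$ and $\delta=\frac14\sqrt{J/n}$. Form $J$ consecutive blocks of $\lfloor k/J\rfloor$ samples. In block $j=0,\dots,J-1$, take

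$$t_i=\tfrac14+(j+e_j)\delta,\qquad e_j\in\{0,1\}.$$

Take $t_i=1/2$ in any remaining samples. Changing one $e_j$ gives divergence at most $(n/J)\delta^2/(3/16)=1/3$. The blocks contain at least half of the observations. Assouad's lemma and $4H^2\ge\int(T-S)^2$ give a lower bound of order $\delta^2$.

(ii) Compare two families of identical populations. In the first, each lifetime equals $1/2$. In the second, mass $1/(2n)$ is moved to $n^{1/p}$. Both belong to $\mathcal M_p$. The laws of the data differ by at most $1/2$ in total variation, whereas the s.f.s are at squared distance $H^2\ge n^{1/p}/(4n)$. Le Cam's two-point argument completes the proof. □

For comparison, take all $t_i=1/2$. The empirical s.f.s then have risk at least $k/(32n)$, which does not tend to zero when $k=n$. The projection estimator has risk $O(n^{-1}\log^4n)$.

## 5. The increasing convex order

The increasing convex order requires only $\pi_1\le\dots\le\pi_k$, the first half of (3.1). Take $k=n$, write $X_i=X_{i1}$, and let $\mathcal C$ be the class of such families on $[0,1]$. Put

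$$R_2(T)=\frac1n\sum_iE\int_0^1(T_i-S_i)^2dx.$$

By Theorem 3.1, $R_2(S^*)\le Cn^{-2/3}$ on $\mathcal M_\infty$. No estimator achieves this on $\mathcal C$.

**Theorem 5.1.** *There are absolute constants $c_0,C>0$ such that, for all large $n$,*

$$c_0n^{-2/3}\log^{1/3}n\le\inf_T\sup_{\mathcal C}R_2(T)\le Cn^{-2/3}\log^{5/3}n.$$

*The lower bound holds even when all the means are known to equal $1/2$.*

**Proof.** Let $\Lambda(u)=(1-|2u-1|)_+$.

*Lower bound.* Start from

$$\pi_i(x)=\frac{(1-x)^2}{2}+\frac{i}{2n}\,x^2(1-x)^2,\qquad 0\le x\le1.$$

These distributions have mean $1/2$ and densities at least $1/2$. On $[1/4,3/4]$ we have $\pi_{i+1}-\pi_i\ge1/(60n)$.

Let $\psi$ be a compactly supported $C^1$ orthonormal wavelet (Daubechies, 1992). Put $L=\lfloor\frac14\log_2n\rfloor$ and $\eta=\varepsilon(nL)^{-1/3}$, where $\varepsilon$ is a small constant. For each $j\le L$, divide the indices into blocks of length $N_j=\lfloor2^{-j}(nL)^{2/3}\rfloor$, discarding any remainder. For every block $(i_0,i_0+N_j]$ and every integer translate $\psi(2^jx-t)$ supported in $[1/4,3/4]$, add to $S_i(x)$ the term

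$$\pm\eta\,\psi(2^jx-t)\,\Lambda\{(i-i_0)/N_j\}.$$

At each level $j$ the supports have bounded overlap. Since $\int\psi=0$, the $\pi_i$ change only on $[1/4,3/4]$. The total change in $\pi_{i+1}-\pi_i$ is at most

$$C\sum_j\eta2^{-j}/N_j\le C\varepsilon/n.$$

The densities change by at most $C\eta2^L=o(1)$. For small $\varepsilon$ and large $n$, all these families therefore belong to $\mathcal C$.

Changing one sign gives divergence at most $CN_j\eta^22^j\le C\varepsilon^2$. The added terms are orthogonal. For each $j$ above a fixed constant, their squared norms sum to order $n\eta^2$. Assouad's lemma gives a lower bound of order $L\eta^2$, as required.

*Upper bound.* For a dyadic interval $\Delta=[u,u+h]$, put $t_{\Delta i}=E\Lambda\{(X_i-u)/h\}$. The corresponding Haar coefficient of $S_i$ is $\sqrt h\,t_{\Delta i}/2$. Define

$$V_\Delta=\sum_{i<n}|t_{\Delta,i+1}^2-t_{\Delta i}^2|.$$

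We first show that, for every dyadic $h$,

$$h\sum_{|\Delta|=h}V_\Delta\le25. \tag{5.1}$$

Let $x_j=jh/2$, and let $s_j$ be the average of $S_i$ on $[x_{j-1},x_j]$, $1\le j\le2/h$. Put $t_j=s_j-s_{j+1}\ge0$ and $Q=(h/2)\sum s_j^2\in[0,1]$. The $t_{\Delta i}$ are the $t_j$ with odd $j$. Use primes for population $i+1$, and put $d_j=\pi_{i+1}(x_j)-\pi_i(x_j)\ge0$. Summation by parts gives

$$\sum_{0<j<2/h}(t_j+t_j')d_j=(s_1+s_1')d_0+Q-Q'.$$

The right side sums over $i$ to at most 3. Also,

$$t_j-t_j'=\frac2h(2d_j-d_{j-1}-d_{j+1})\le\frac{4d_j}h.$$

Thus the total decrease of all the sequences $t_j^2$ is at most $12/h$. The variation of a sequence in $[0,1]$ is at most one plus twice its total decrease. This proves (5.1).

Next consider independent $Z_i\in[0,1]$ with means $t_i$, and let $V$ be the variation of $(t_i^2)$. We use the method of Lepski (1990). Put $A=C\log n$ and $r_N(t)=\sqrt{At/N}+A/N$. For large $C$, Bernstein's inequality shows that, with probability at least $1-1/n$, every window of $N$ consecutive indices satisfies $|\bar Z-\bar t|\le r_N(\bar t)$. Work on this event.

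For each $i$, consider the conditions

$$\Big|N^{-1}\sum_{j=i}^{i+N-1}Z_j-t\Big|\le3r_N(t),\qquad N=1,\dots,n+1-i.$$

Let $\hat t_i$ be the smallest $t\in[0,1]$ that satisfies the longest initial run of them. Let $N_i\le n+1-i$ be the largest $N$ with $\max_{0\le j<N}|t_{i+j}-t_i|\le r_N(t_i)$, and put $e_i=r_{N_i}(t_i)$.

The true value $t_i$ satisfies the first $N_i$ conditions, so $\hat t_i$ does too. Hence

$$|\hat t_i-t_i|\le6e_i+3\sqrt{A|\hat t_i-t_i|/N_i},$$

which implies $|\hat t_i-t_i|\le Ce_i$.

The indices with $N_i=n+1-i$ contribute at most $C\log^2n$ to the sum of squared errors. For any other $i$, some $j\le N_i$ has $|t_{i+j}-t_i|>e_i/2$. Since $e_i^2\le2A(t_i+e_i)/N_i$,

$$|t_{i+j}^2-t_i^2|\ge\frac{e_i(t_i+e_i)}6\ge\frac{N_ie_i^3}{12A}.$$

Apply the weak-type Hardy–Littlewood maximal inequality to the absolute increments of $(t_i^2)$. It shows that at most $CAV/\varepsilon^3$ of these indices have $e_i>\varepsilon$. Integrating over $\varepsilon$, and including the exceptional event, we obtain

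$$\sum_iE(\hat t_i-t_i)^2\le C\{n^{1/3}(V\log n)^{2/3}+\log^2n\}. \tag{5.2}$$

Use this estimator for the means, for which $V\le1$, and for every sequence $t_{\Delta i}$ with $|\Delta|\ge1/n$. Estimate the finer Haar coefficients by zero. They contribute $O(1/n)$ to $R_2$, because $\sum_{|\Delta|=h}t_{\Delta i}\le1$.

By (5.1), (5.2) and Jensen's inequality, each of the $O(\log n)$ remaining levels contributes $O(n^{-2/3}\log^{2/3}n)$. Parseval's identity completes the proof. Projecting the resulting family onto the closed convex set $\mathcal C$ gives ordered s.f.s without increasing the error. □

## 6. Concluding remarks

The projection estimator for ordered MRLFs maximizes the same criterion as its counterpart under SO. With moments of order greater than three, it also attains the rate $n^{-2/3}$ known under SO, although the s.f.s themselves are not ordered. Conditioning on the covariates turns these results into bounds for the average error at the design points of a regression model.

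Our bounds concern the populations collectively, and they do not explain the separate improvement of each estimator seen by Hu et al. (2002). That improvement cannot hold in general. If the first population is concentrated at 1 and the second is uniform on $(0,2)$, then (1.3) holds and $\hat M_1$ has no error, whereas $M_1^*(0)$ does.

We have not determined the exact logarithmic factors for $p\le3$ or under the increasing convex order. Censored observations and partially ordered covariates also remain to be studied.
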